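# Identifying Binding Concepts without Sparsity: A Sharp Rank Threshold under Unknown Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Tian and Zhang model protein–molecule training data as pairs selected by a binding score $\sum_{i,j}M_{ij}\phi(u_i,v_j)$, and prove that the latent concepts $u_i,v_j$ are component-wise identifiable. Their theorem needs an antichain mask, a competing model that is no denser, competing concepts that are already an affine image of the true ones, and an exponential link in place of their logistic one. We replace these four hypotheses by rank conditions. Let $\rho$ be the separation rank of $\partial_1\partial_2\phi$. Let $\delta$ be the minimum of $\rho\,\mathrm{rk}(A)-|A|$ over sets $A$ of at least two rows of $M$. We prove three results.

(i) If $\delta\le0$, the concepts are not identifiable on small supports under the exponential link.

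(ii) If $\delta\ge2$, the concepts are identifiable against nonlinear encoders and pairwise scores of any size and density. The same holds for $\delta=1$ unless $\phi$ is built from abelian integrals, and this exception does occur.

(iii) If the interaction has rank at least eight and the link is nowhere a power law, the link need not be known. For logistic and probit selection, binding pairs alone also determine both populations before selection.

## 1 Introduction

Virtual screening learns mostly from pairs that are known to bind. Molecules and proteins that are independent in the population become dependent among binders, and this dependence carries information about the features that drive binding.

Li, Tian and Zhang [1] formalize this with a collider model in which scalar concepts interact through a mask $M$ and a shared compatibility function $\phi$. Their main result, [1, Theorem 2], recovers each concept when $\phi$ is analytic with $\partial_1^2\partial_2^2\phi\not\equiv0$ and four further hypotheses hold:

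- the row supports of $M$ form an antichain, as do the column supports;
- the competing mask has no more nonzero entries than $M$;
- the competing concepts are an affine image of the true ones;
- the binding probability is proportional to the exponential of the score.

The first hypothesis excludes masks with no zero entries, which is what their main configuration learns. The third assumes much of the conclusion. The fourth only approximates the logistic model they start from. Their Proposition 1 allows nonlinear maps, but it keeps the exponential link and asks for two independent vectors per concept at every point of the support. App. A1 discusses further related work.

We ask which pairs $(M,\phi)$ determine the concepts when none of this is assumed. The answer depends on the linear dependences among the rows of $M$ and on the rank of $\phi$. Sparsity plays no role of its own.

We make three contributions. (i) We find the threshold for identifiability, with a matching impossibility result. It applies to each individual mask and analytic $\phi$, with no genericity assumption, and leaves one explicit borderline class undecided. (ii) We remove the exponential link, so the result covers the logistic model of [1] itself. (iii) Within the affine setting of [1], we recover their theorem under weaker hypotheses.

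## 2 Theoretical Analysis: Binding under Unknown Selection

### 2.1 Causal Model: True and Competing Explanations

Molecules $x$ and proteins $y$ range over connected smooth manifolds $\mathcal X$ and $\mathcal Y$. Their concepts are $u(x)\in\mathbb R^m$ and $v(y)\in\mathbb R^n$, with $m,n\ge2$. Directions along which the concepts are constant represent nuisance variation. Before selection, $x$ and $y$ are independent with densities $p$ and $q$. A pair binds with probability $g(S)$, so the observed density is

$$
p^{\mathcal D}(x,y)\propto p(x)\,q(y)\,g(S(x,y)),\qquad S=\sum_{i,j}M_{ij}\,\phi(u_i,v_j).\tag{1}
$$

We call the link $g$ *exponential* if $g(s)=\kappa e^s$.

A **competitor** is a second model $(\tilde u,\tilde v,\tilde p,\tilde q,\tilde g,\tilde S)$ that induces the same $p^{\mathcal D}$ and has a score

$$
\tilde S=\sum_{k\le\tilde m,\ l\le\tilde n}\tilde\phi_{kl}(\tilde u_k,\tilde v_l),\qquad \tilde\phi_{kl}\in C^2 .
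$$

The numbers $\tilde m,\tilde n$ are arbitrary, and no relation between the two concept systems is assumed. The competitors of [1] have $\tilde\phi_{kl}=\widetilde M_{kl}\tilde\phi$. A pair $(k,l)$ is *active* if $\partial_1\partial_2\tilde\phi_{kl}(\tilde u_k,\tilde v_l)$ is not identically zero on $\mathcal X\times\mathcal Y$.

**Definition 1 (Recovery).** A competitor *recovers the molecule concepts* if there is an injection $\pi:[m]\to[\tilde m]$ such that $d\tilde u_{\pi(i)}$ is a nonzero multiple of $du_i$ at every point, for every $i$. The concepts are *identifiable* if every competitor recovers them. The protein side is defined in the same way, with an injection $\varsigma$.

When the level sets of $u_i$ are connected, recovery says that $\tilde u_{\pi(i)}$ is a strictly monotone function of $u_i$.

**Assumption 1 (Recoverability and coverage).** In both models the concept maps are $C^2$ submersions, and the population densities are positive and continuous.

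**Assumption 2 (Monotone link).** In both models the link is $C^2$ and positive, with positive derivative, on an open interval containing the range of the score.

**Assumption 3 (Analytic compatibility).** The function $\phi$ is real-analytic on $\mathbb R^2$, and $\psi:=\partial_1\partial_2\phi\not\equiv0$. The real matrix $M$ has no zero row or column.

These three assumptions are in force throughout.

**Definition 2 (Rank and surplus).** The *rank* $\rho\in\{1,2,\dots,\infty\}$ of $\phi$ is the dimension of $\mathrm{span}\{\psi(\cdot,t):t\in\mathbb R\}$. For $A\subseteq[m]$, let $\mathrm{rk}(A)$ be the rank of the rows of $M$ indexed by $A$. The *surplus* is

$$
\delta(M)=\min_{|A|\ge2}\big(\rho\,\mathrm{rk}(A)-|A|\big).
$$

If $\rho<\infty$, choose $t_1,\dots,t_\rho$ so that the functions $\psi(\cdot,t_r)$ are independent, and put $w_r=\partial_2\phi(\cdot,t_r)$. Expanding $\psi$ in this basis and integrating gives analytic functions with

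$$
\phi(s,t)=\sum_{r=1}^{\rho}w_r(s)\,w_r^*(t)+\alpha(s)+\beta(t).\tag{2}
$$

We call $\phi$ **abelian** in its first argument if $\rho<\infty$ and, on some interval, an analytic change of variable $s\mapsto\zeta$ makes every $dw_r/d\zeta$ an algebraic function of $\zeta$.

### 2.2 Identifiability Results

We give the obstruction first, then the positive result, and then the result that removes the link. The protein-side statements follow by transposing $M$ and exchanging the arguments of $\phi$, which does not change $\rho$.

> **Theorem 1 (Non-identifiability without surplus).** Suppose $\delta(M)\le0$. Suppose also that $g$ is exponential or that $\alpha=0$ in (2). Then the following holds for all $u^0$ in a dense open subset of $\mathbb R^m$. Let $\mathcal X$ be a small enough box around $u^0$, let $\mathcal Y$ be a bounded box, and let $u,v$ be the identity maps. Then some competitor fails to recover the molecule concepts. It has $\tilde m=m$, $\tilde n=n$, a single smooth compatibility function, and the link $g$ up to a constant factor.

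**Remark 1.** Every $\phi$ of rank one has $\delta\le0$, including many that are far from bilinear. In particular, the affine hypothesis cannot simply be deleted from [1, Theorem 2]; see Case (a) in App. A2.2. The proof is in App. A2.3.

> **Theorem 2 (Component-wise identifiability).** Consider any competitor, and suppose:
>
> **2.i** (Surplus) Either $\delta(M)\ge2$, or $\delta(M)=1$ and $\phi$ is not abelian in its first argument.
>
> **2.ii** (Selection) Either both links are exponential, or Conditions 3.i and 3.ii below hold.
>
> Then the competitor recovers the molecule concepts. If the protein-side form of Condition 2.i also holds, its active pairs are exactly $\{(\pi(i),\varsigma(j)):M_{ij}\ne0\}$.

**Remark 2.** For exponential links and non-abelian $\phi$, Theorems 1 and 2 give an exact criterion. The molecule concepts are identifiable on every domain if and only if

$$
\rho\,\mathrm{rk}(A)>|A|\qquad\text{whenever }|A|\ge2 .
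$$

Three special cases hold for all $\phi$.

- If $\rho=\infty$, every mask without zero rows or columns is identifiable.
- If $M$ has full row rank, then $\delta=2(\rho-1)$, so the exact condition is $\rho\ge2$.
- If $M$ has rank one, then $\delta=\rho-m$. Thus $\rho\ge m+2$ suffices and $\rho\le m$ fails. At $\rho=m+1$ both outcomes occur, for every $m$ (Case (b) in App. A2.2).

The theorem also identifies the number of concepts, since a competitor needs at least $m$ of them and any additional ones are inactive. The proof is in App. A2.4.

> **Theorem 3 (Score identifiability under an unknown link).** Suppose:
>
> **3.i** (Interaction rank) The matrix $H(u,v)=\big(M_{ij}\psi(u_i,v_j)\big)_{i,j}$ has rank at least $8$ at some point of $\mathbb R^m\times\mathbb R^n$.
>
> **3.ii** (No power law) There is no interval on which $g(s)=\kappa|s-s_0|^c$.
>
> Then every competitor, whatever its link, satisfies
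> $$\tilde S=\omega S+R_1(x)+R_2(y)\tag{3}$$
> for a constant $\omega>0$ and some functions $R_1,R_2$. If in addition there is no interval on which $g(s)=\kappa e^{cs}$, then $R_1$ and $R_2$ are constant, $\tilde p=p$, $\tilde q=q$, and $\tilde g(\tilde S)/g(S)$ is constant.

**Remark 3.** Condition 3.i holds if $\operatorname{rank}M\ge8$. It also holds if $\rho\ge8$ and $M$ has eight nonzero entries in distinct rows and columns. Both conditions on $g$ hold for every analytic link $\mathbb R\to(0,1)$ with $g'>0$, including the logistic and probit links. Neither 3.i nor 3.ii can be deleted (Cases (c) and (d) in App. A2.2). The theorem does not involve $\delta$, so it also applies to bilinear $\phi$. The proof, and that of the claims above, is in App. A2.5.

For comparison, we also treat the affine setting of [1].

> **Proposition 1 (Affine competitors).** Suppose that $\tilde u=Lu+u^*$ with $L$ invertible, and that (3) holds on a product of nonempty open sets of concept values. Assume either (a) $\partial_1^3\partial_2\phi\not\equiv0$, or (b) $\partial_1^2\partial_2\phi\not\equiv0$ and no two rows of $M$ are proportional. Then $L$ is a permutation matrix times a diagonal matrix.

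The hypotheses of [1, Theorem 2] imply (3) and (b) on both sides, so that theorem is a special case. Sparsity minimality is needed only to discard inactive entries of $\widetilde M$.

**Consequences for model design.** The functions $\tanh(st)$ and $e^{-(s-t)^2}$ have infinite rank. For the first, the Taylor coefficients of $\psi$ form a diagonal matrix with infinitely many nonzero entries. For the second, translates of a nonzero integrable function are linearly independent. With either choice, the scalar logistic model of [1] is identifiable for every mask that has no zero row or column and has eight nonzero entries in distinct rows and columns. This includes dense masks of rank one.

## 3 Conclusion

In the collider model of binding, concept recovery is governed by comparing the size of each set of concepts with the number $\rho\,\mathrm{rk}(A)$ of independent signals that it produces. A surplus of two always suffices, a surplus of one suffices outside the abelian class, and no surplus allows mixing. Once the interaction has rank eight, the positive results hold without knowledge of the link, unless it is a power law on some interval.

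## References

[1] L. Li, J. Tian, K. Zhang. CausalBind: Causal modeling and learning for protein-molecule virtual screening. arXiv:2610.07340, 2026.

[2] A. Hyvärinen, H. Sasaki, R. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. AISTATS, 2019.

[3] S. Lachapelle, D. Mahajan, I. Mitliagkas, S. Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. NeurIPS, 2023.

[4] S. Matthes, Z. Han, H. Shen. Towards a unified framework of contrastive learning for disentangled representations. NeurIPS, 2023.

[5] Y. Li, Y. Deng, Y. Sun, G. Luo, K. Zhang, G. Chen. Multimodal LLMs under pairwise modalities. arXiv:2605.21059, 2026.

[6] M. Benhamza, M. Clausel, M. Tami. Identifiable multimodal causal representation learning under partial latent sharing. arXiv:2605.19135, 2026.

[7] S. Yi, Y. Lu, C. Squires, P. Ravikumar. Concept modulation models: A unified framework for identifiability and extrapolation. arXiv:2606.18509, 2026.

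[8] J. Horowitz. Nonparametric estimation of a generalized additive model with an unknown link function. *Econometrica* 69, 2001.

[9] A. Hyvärinen, I. Khemakhem, R. Monti. Identifiability of latent-variable and structural-equation models: from linear to nonlinear. arXiv:2302.02672, 2023.

[10] R. Rado. A theorem on independence relations. *Quart. J. Math.* 13, 1942.

[11] P. Griffiths. Variations on a theorem of Abel. *Invent. Math.* 35, 1976.

[12] G. Henkin, M. Passare. Abelian differentials on singular varieties and variations on a theorem of Lie–Griffiths. *Invent. Math.* 135, 1999.

[13] J. V. Pereira, L. Pirio. An invitation to web geometry. arXiv:1107.0595, 2011.

# Appendix

## A1 Extended Related Work

**Variability conditions.** The nearest result for nonlinear maps is [1, Proposition 1], which follows the arguments of [2, 3]. For analytic $\phi$, its $2m$ independent vectors force $\rho\,\mathrm{rk}(A)\ge2|A|$ for all $A$. Theorem 2 lowers $2|A|$ to $|A|+2$, or to $|A|+1$ for non-abelian $\phi$, and needs no pointwise hypothesis. It also derives the smooth relation between the two concept systems instead of assuming it.

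**Contrastive and multimodal identifiability.** Matthes et al. [4] allow unknown single-view terms but assume a known dissimilarity. The component-wise results of [5, 6] rest on sparsity. The framework of [7] works with log-density ratios across conditions, which here are additive in the concepts when the link is exponential.

**Unknown links.** Horowitz [8] treats additive models with an unknown link and observed coordinates. In Theorem 3 the coordinates and both population factors are unknown too.

**Borrowed tools.** Lemma 2 is the simultaneous diagonalization argument familiar from Jennrich's algorithm and linear ICA; see [9]. Lemma 1 rests on Rado's theorem [10]. The case $\delta=1$ adapts the method of Lie and Wirtinger for double translation hypersurfaces, which uses the converse of Abel's theorem [11–13]. Case (b) below is an explicit hypersurface of that classical kind. Taking mixed derivatives to remove single-modality terms is the starting point of [1–3].

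## A2 Theoretical Framework: Proofs

### A2.1 Notation and Two Lemmas

Let $M_i\in\mathbb R^n$ be row $i$ of $M$, and let $w=(w_1,\dots,w_\rho)$. Define

$$
\gamma_i(s)=M_i\otimes w(s),\qquad h_A(u)=\sum_{i\in A}\gamma_i(u_i).
$$

If $\rho=\infty$, we select only $m+2$ points $t_r$ and, in Lemma 1 and App. A2.4, let $\rho$ stand for $m+2$. The surplus is then still at least $2$. Coordinate $(j,r)$ of $h_{[m]}$ equals $\partial S/\partial v_j$ at $v_j=t_r$.

A nonzero analytic function is nonzero on a dense open set, and the preimage of such a set under a submersion is dense and open. We use both facts freely.

*Rado's theorem* [10] states the following. Subsets $X_1,\dots,X_N$ of a finite-dimensional vector space admit linearly independent representatives if and only if $\dim\mathrm{span}\bigcup_{i\in B}X_i\ge|B|$ for every $B\subseteq[N]$.

**Lemma 1 (Independent derivatives).** *Let $I\subseteq[m]$ with $|I|\le2$. Suppose $\rho\,\mathrm{rk}(A)\ge|A|+|A\cap I|$ for all $A\subseteq[m]$. Then the vectors $\gamma_i'(u_i)$ for $i\in[m]$, together with $\gamma_i''(u_i)$ for $i\in I$, are linearly independent on a dense open set of $u$.*

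*Proof.* By analyticity, one point suffices. If $I\ne\emptyset$, the hypothesis gives $\rho\ge2$. We first fix $u_i$ for $i\in I$ so that each $L_i=\mathrm{span}\{w'(u_i),w''(u_i)\}$ is a plane and, if $|I|=2$, the two planes span a space of dimension $\min(\rho,4)$.

To do so, take $s$ where the Wronskian of the independent analytic functions $w_r'$ is nonzero, and use the values $s$ and $s+\epsilon$. The sum of the two planes contains the Hermite divided differences of $w'$ at the nodes $s,s,s+\epsilon,s+\epsilon$. As $\epsilon\to0$ these tend to $w',w'',w'''/2,w''''/6$ at $s$, which have rank $\min(\rho,4)$. So any small $\epsilon\neq0$ works.

Let $N=\sum_{i\in I}M_i\otimes L_i$. For $B\subseteq[m]\setminus I$, let $E$ be the span of the rows in $B$. We claim that

$$
\dim(E\otimes\mathbb R^\rho+N)\ge|B|+2|I|.\tag{4}
$$

Put $J=\{i\in I:M_i\in E\}$. There are two cases.

- Suppose $\rho\ge4$, or the rows in $I\setminus J$ are independent modulo $E$. Then the left side of (4) is $\rho\,\mathrm{rk}(B\cup J)+2|I\setminus J|\ge|B|+2|J|+2|I\setminus J|$.
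- Otherwise $\rho\le3$, $|I|=2$, and the two rows are nonzero and parallel modulo $E$. Then the left side is $\rho\dim E+\rho=\rho\,\mathrm{rk}(B\cup I)\ge|B|+4$.

Taking $B=\emptyset$ in (4) gives $\dim N=2|I|$. The set $\{\gamma_i'(s):s\in\mathbb R\}$ spans $M_i\otimes\mathbb R^\rho$. Hence (4) is Rado's condition for these sets, $i\notin I$, modulo $N$. Independent representatives supply the remaining $u_i$. ∎

**Lemma 2 (Simultaneous diagonalization).** *Let $\nu_1,\dots,\nu_d$ be nonzero vectors. Let $\xi_1,\dots,\xi_D$ span $\mathbb R^d$ and satisfy $\sum_i\xi_{ki}\xi_{li}\nu_i=0$ for all $k\ne l$. Then exactly $d$ of the $\xi_k$ are nonzero, and each is supported on a set of indices whose $\nu_i$ are mutually parallel.*

*Proof.* Choose a linear functional $f$ that is nonzero on every $\nu_i$, and put $Q=\mathrm{diag}(f(\nu_i))$. Let the columns of $\Xi$ be $d$ of the $\xi_k$ that form a basis. Every other $\xi_k$ is $Q$-orthogonal to this basis, so it is zero.

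For any functional $f'$, put $Q'=\mathrm{diag}(f'(\nu_i))$. The matrix

$$
\Xi^{-1}Q^{-1}Q'\Xi=(\Xi^\top Q\Xi)^{-1}(\Xi^\top Q'\Xi)
$$

is diagonal, so each column of $\Xi$ is an eigenvector of $Q^{-1}Q'$. Thus $f'(\nu_i)/f(\nu_i)$ is constant on the support of that column. Since $f'$ is arbitrary, these $\nu_i$ are parallel. ∎

### A2.2 Toy Cases

In each case $u$ and $v$ are the identity maps on boxes.

**Case (a): Sparse and non-bilinear, but not identifiable.** Take $M$ to be the identity and $\phi=\sinh s\,\sinh t$. For any invertible $L$, put $\tilde u=\sinh^{-1}(L\sinh u)$ and $\tilde v=\sinh^{-1}(L^{-\top}\sinh v)$, with functions applied coordinatewise. The same $M$ and $\phi$ then give the same score. The antichain, non-bilinearity and minimality hypotheses of [1] all hold.

**Case (b): Both outcomes at $\delta=1$.** Let every entry of $M$ be $1$, and let $\phi=\sum_{r=1}^{m+1}w_r(s)\,t^r$ with independent $w_r'$. Then $\rho=m+1$ and $\delta=1$.

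For $w=(s,s^2,\dots,s^m,e^s)$, the function $\phi$ is not abelian, because otherwise $w_2'/w_1'=2s$ and $w_{m+1}'/w_1'=e^s$ would be algebraically dependent. So Theorem 2 applies.

Now take $w_r=\log(e^s+c_r)$ with distinct $c_r>0$. With $P_u(z)=\prod_i(z+e^{u_i})$, the score is $S=\sum_r\log P_u(c_r)\sum_jv_j^r$. Choose $\tilde c$ near $c$ and not of the form $\tilde c_r=\mu c_r+\mu'$, which is possible since $m+1\ge3$. Define $Q$ of degree at most $m$ by

$$
Q(\tilde c_r)=\mu_rP_u(c_r),\qquad \mu_r=\prod_{r'\ne r}\frac{\tilde c_r-\tilde c_{r'}}{c_r-c_{r'}}>0 .
$$

By Lagrange's formula, $Q$ is monic of degree $m$. The map $P_u\mapsto Q$ is affine and close to the identity. So near a point with distinct $u_i$ we have $Q=P_{\tilde u}$, where $u\mapsto\tilde u$ is an analytic local diffeomorphism. The same mask with

$$
\tilde\phi(s,t)=\sum_r\Big(\log(e^s+\tilde c_r)-\tfrac1m\log\mu_r\Big)t^r
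$$

gives exactly the same score.

Suppose the concepts were recovered. After relabelling, each $\tilde u_i$ would be a function of $u_i$, and each ratio $(e^{\tilde u_1}+\tilde c_r)/(e^{u_1}+c_r)$ would be constant. Differentiating shows that these constants are equal for all $r$. Then $\tilde c_r=\mu c_r+\mu'$, contrary to our choice.

**Case (c): Small interaction rank.** Take $m=n=2$, the identity mask, $\phi=\log(e^s+e^t)$, and an exponential link on bounded boxes. Here $\rho=\infty$. Put $\tilde u=(e^{u_1}+e^{u_2},\,e^{u_1}-e^{u_2})$, and define $\tilde v$ likewise. Then

$$
e^S=\tfrac14(\tilde u_1+\tilde v_1)^2-\tfrac14(\tilde u_2+\tilde v_2)^2 ,
$$

so a competitor with a linear link mixes the concepts.

**Case (d): A power-law link.** Take $S=\langle u,v\rangle$ and $g(s)=\kappa s$ on bounded boxes in the positive orthant, in any dimension. The competitor with $\tilde u=u/(1+u_1)$ and $\tilde p\propto(1+u_1)p$ has score $S/(1+u_1)$, which violates (3).

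### A2.3 Theorem 1: Non-Identifiability without Surplus

**Proof sketch.** A smallest deficient set of concepts produces signals that can themselves serve as coordinates. Any linear mixture of those coordinates explains the data equally well.

**Full proof.** Since $\delta\le0$, the rank $\rho$ is finite. Let $A$ be minimal among sets with $|A|\ge2$ and $N:=\rho\,\mathrm{rk}(A)\le|A|$. The map $h_A$ takes values in a linear space of dimension $N$. We claim that it has rank $N$ on a dense open set.

- If $|A|\ge3$, minimality gives $\rho\,\mathrm{rk}(B)\ge|B|+1$ for every proper subset $B$ with $|B|\ge2$. Hence $N=|A|$, and Lemma 1 applies to the rows in $A$ with $I=\emptyset$.
- If $|A|=N=2$, Lemma 1 applies directly.
- If $|A|=2$ and $N=1$, the claim follows from $w'\not\equiv0$.

Let $u^0$ lie in this set. Complete $N$ linear coordinates of $h_A$ by $|A|-N$ of the variables $u_i$, $i\in A$, to get local coordinates. Apply an invertible linear map so that the resulting coordinates $\tilde u_A$ have a Jacobian with no zero entry at $u^0$. Keep $\tilde u_i=u_i$ for $i\notin A$, and keep $\tilde v=v$. These concepts do not recover $u$, and $h_A$ is linear in $\tilde u_A$.

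Put $R(u)=\sum_{i,j}M_{ij}\alpha(u_i)$ and $\tilde S=S-R$. By (2),

$$
\tilde S=\sum_{j,r}\big(h_{[m]}\big)_{jr}\,w_r^*(v_j)+\sum_{i,j}M_{ij}\beta(v_j),
$$

which is a sum of analytic functions of single pairs $(\tilde u_k,\tilde v_l)$.

If $\alpha=0$, keep the link and the populations. If $g$ is exponential, take $\tilde p\propto pe^{R}$ and $\tilde q=q$, and rescale the link so that $\tilde g(\tilde S)\le1$. In both cases (1) is unchanged.

Finally, translate the bounded ranges of the $\tilde u_k$ into intervals with disjoint closures, and do the same for the $\tilde v_l$. Smooth cutoffs then join the pair functions into a single $\tilde\phi$, used with the all-ones mask. ∎

### A2.4 Theorem 2: Component-Wise Identifiability

**Proof sketch.** The map $h_{[m]}$ is additive in both concept systems. Lemma 2 confines any mixing to concepts whose second derivatives are parallel modulo the first derivatives. Lemma 1 rules this out when $\delta\ge2$. When $\delta=1$, the mixed concepts describe a hypersurface that is a sum of curves in two ways, which forces $\phi$ to be abelian.

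We use the following classical result [11, 12]; see also [13, Chapter 4].

**Converse of Abel's theorem.** *Let $C_1,\dots,C_N$ be germs of smooth complex curves in $\mathbb P^d$, $d\ge2$, meeting a hyperplane $\Pi_0$ transversally at distinct points. Let $\varpi_a\not\equiv0$ be a holomorphic 1-form on $C_a$, and write $P_a(\Pi)=C_a\cap\Pi$ for hyperplanes $\Pi$ near $\Pi_0$. If $\sum_aP_a^*\varpi_a=0$, then the germs lie on an algebraic curve and the $\varpi_a$ are restrictions of a rational 1-form on it.*

**Full proof.** Equation (3) holds. For two exponential links it follows by taking logarithms in (1). Otherwise it is Theorem 3, whose proof does not use this section.

**Step 1: Reduction to a local statement.** Fix $i$. The sets $Z_k=\{x:du_i\parallel d\tilde u_k\}$ are closed. They are disjoint because the $d\tilde u_k$ are independent. If their union is dense, it equals $\mathcal X$, and connectedness gives $Z_k=\mathcal X$ for one $k=\pi(i)$. If this happens for all $i$, then $\pi$ is injective because the $du_i$ are independent.

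So if recovery fails, there are an index $i_0$ and a nonempty open set on which $du_{i_0}$ is parallel to no $d\tilde u_k$. Inside that set, complete $\tilde u$ to a $C^2$ chart $z=(z_1,\dots,z_D)$. We can choose the additional coordinates, and shrink the chart, so that

$$
du_{i_0}\text{ is parallel to no }dz_k.\tag{5}
$$

We derive a contradiction, shrinking the chart when needed. Write $\partial_k=\partial/\partial z_k$.

**Step 2: Mixed derivatives vanish.** For $k\ne l$ we have $\partial_k\partial_l\tilde S=0$. By (3), $\partial_k\partial_lS$ does not depend on $y$. At a fixed $x$, it is an analytic function of $v\in\mathbb R^n$ that is constant on the open set $v(\mathcal Y)$, so it is constant on $\mathbb R^n$. Differentiating in $v_j$ at $v_j=t_r$ gives

$$
\partial_k\partial_l\,h_{[m]}=0\qquad(k\ne l).
$$

**Step 3: Splitting into parallel classes.** Since $\delta\ge1$, any pair of rows gives $2\rho\ge3$, so $\rho\ge2$. The hypothesis of Lemma 1 therefore holds for every $I$ with $|I|\le\min(\delta,2)$. Shrink the chart so that all the resulting independence statements hold on it.

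For $i\in A\subseteq[m]$, let $T_A=\mathrm{span}\{\gamma_j'(u_j):j\in A\}$. Let $\nu_i^A$ be the class of $\gamma_i''(u_i)$ modulo $T_A$, which is nonzero. By analyticity, we may assume that each relation $\nu_i^A\parallel\nu_j^A$ holds everywhere or nowhere on the chart.

Suppose that $h_A$ has vanishing mixed derivatives. The chain rule, taken modulo $T_A$, gives

$$
\sum_{i\in A}\partial_ku_i\,\partial_lu_i\;\nu_i^A=0\qquad(k\ne l).
$$

By Lemma 2, exactly $|A|$ of the vectors $\partial_ku_A$ are nonzero, and each is supported in one parallel class. By continuity, these indices and classes are locally constant. So for each class $B\subseteq A$, the vector $u_B$ is locally an invertible function of $|B|$ of the coordinates, and different classes use disjoint coordinates. It follows that $h_B$ also has vanishing mixed derivatives.

Start with $A=[m]$ and pass repeatedly to the class containing $i_0$. This ends at a set $A\ni i_0$ with three properties:

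- all $\nu_i^A$, $i\in A$, are parallel;
- $u_A$ is a locally invertible function of $d:=|A|$ of the coordinates;
- $h_A$ has vanishing mixed derivatives in those coordinates.

By (5), $d\ge2$. If $\delta\ge2$, the first property contradicts Lemma 1 for a two-element set $I\subseteq A$. It remains to treat $\delta=1$.

**Step 4: A hypersurface with two additive forms.** Relabel so that $A=[d]$ and the coordinates used are $z_1,\dots,z_d$. We now work on an open set of values of $u_A$.

The space $O=T_A+\mathbb R\gamma_i''$ has dimension $d+1$ and is the same for all $i\in A$. Given $j$, choose $i\ne j$. The $u_j$-derivatives of the generators $\gamma_1',\dots,\gamma_d',\gamma_i''$ then lie in $O$. Hence $O$ is constant, and $h_A$ is an analytic immersion into a translate of $O$. Locally,

$$
h_A=\sum_{i\le d}\gamma_i(u_i)=\sum_{k\le d}\tilde\gamma_k(z_k),\tag{6}
$$

where the $\tilde\gamma_k$ are $C^2$ and their derivatives form a basis of $T_A$.

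Let $\lambda(u_A)\in O^*$ be an analytic covector with kernel $T_A$. Differentiating $\lambda(\gamma_i')=0$ and $\lambda(\tilde\gamma_k')=0$ gives

$$
(d\lambda)(\gamma_i')=-\lambda(\gamma_i'')\,du_i,\qquad (d\lambda)(\tilde\gamma_k')=-\lambda(\tilde\gamma_k'')\,dz_k.\tag{7}
$$

Each $\lambda(\gamma_i'')$ is nonzero, so $e\mapsto(d\lambda)(e)$ is injective on $T_A$. Consequently $u_A\mapsto[\lambda]\in\mathbb P(O^*)$ is a local diffeomorphism, and each $\lambda(\tilde\gamma_k'')$ is nonzero.

We next show that the curves $\tilde\gamma_k$ are analytic. The level set $\{z_k=c\}$ lies in the zero set of the analytic function $u_A\mapsto\lambda(u_A)(\tilde\gamma_k'(c))$. By (7), this function has nonzero differential along the level set. So the level set is an analytic hypersurface.

Each coordinate line of $z$ is a transversal intersection of $d-1$ such hypersurfaces, so it is an analytic curve. Its image under $h_A$ is a translate of an arc of $\tilde\gamma_k$. After reparametrizing each $z_k$ separately, the $\tilde\gamma_k$ and the coordinates $z$ are therefore analytic. This preserves (5).

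**Step 5: Algebraicity.** Consider the $2d$ arcs $[\gamma_i']$ and $[\tilde\gamma_k']$ in $\mathbb P(O)$. The hyperplane $\ker\lambda$ meets them at the points $[\gamma_i'(u_i)]$ and $[\tilde\gamma_k'(z_k)]$. The intersections are transversal, since $\lambda(\gamma_i'')$ and $\lambda(\tilde\gamma_k'')$ are nonzero. By Lemma 1, (5) and (7), the point $[\gamma_{i_0}'(u_{i_0})]$ differs from all the others.

Choose a linear functional $f$ with $f(\gamma_{i_0}')\ne0$. Put the forms $d(f\circ\gamma_i)$ and $-d(f\circ\tilde\gamma_k)$ on the respective arcs. By (6), their pullbacks to the space of hyperplanes sum to zero.

After moving the base point, any two intersection points are either distinct or identically equal. In the second case their arcs coincide, and we merge them and add their forms. We discard arcs whose form is zero. Neither operation affects the arc $[\gamma_{i_0}']$.

Complexify and apply the converse of Abel's theorem. The arc $[\gamma_{i_0}']$ lies on an algebraic curve, on which $f(\gamma_{i_0}')\,ds$ is a rational form. Since $\gamma_{i_0}'=M_{i_0}\otimes w'$ and $M_{i_0}\ne0$, each ratio $w_r'/f(\gamma_{i_0}')$ is a rational function on that curve. Thus every $dw_r$ is a rational form, and $\zeta=w_2'/w_1'$ is a nonconstant rational function. Every $dw_r/d\zeta$ is then algebraic in $\zeta$. So $\phi$ is abelian, contrary to Condition 2.i. This proves recovery.

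**Step 6: The support.** Differentiating (3) once in each modality gives

$$
\sum_{k,l}\partial_1\partial_2\tilde\phi_{kl}\;d\tilde u_k\otimes d\tilde v_l=\omega\sum_{i,j}M_{ij}\,\psi(u_i,v_j)\;du_i\otimes dv_j.\tag{8}
$$

The tensors $d\tilde u_k\otimes d\tilde v_l$ are independent, and $\psi$ is nonzero on a dense set. When both sides are recovered, comparing coefficients shows that the active pairs are exactly the stated ones. ∎

**Proof of Proposition 1.** Let $\xi_k$ be the columns of $L^{-1}$. The argument of Step 2, with analytic continuation in $u$ as well, gives

$$
\sum_i\xi_{ki}\xi_{li}\,M_i\;\partial_1^2\partial_2\phi(u_i,t)=0\qquad\text{for all }u,\ t\text{ and }k\ne l.
$$

In case (a), differentiating in $u_i$ yields $\xi_{ki}\xi_{li}=0$. In case (b), set every $u_i=s$ at a point where $\partial_1^2\partial_2\phi(s,t)\ne0$, and apply Lemma 2 with $\nu_i=M_i$. In either case $L^{-1}$ has one nonzero entry in each row and column. ∎

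To obtain [1, Theorem 2], note that antichain rows are nonzero and non-proportional, and likewise for columns. By (8), the support of $\widetilde M$ contains the permuted support of $M$. The bound $\|\widetilde M\|_0\le\|M\|_0$ makes the two equal.

### A2.5 Theorem 3: Score Identifiability under an Unknown Link

**Proof sketch.** A difference in curvature between the two links would create a product of two protein-dependent terms. We choose directions in which the population factors cannot absorb this product. It then contradicts the additivity of $S$ in the protein concepts.

**Full proof.** Equality of the observed densities gives

$$
\log\tilde g(\tilde S)=\log g(S)+a(x)+b(y),\tag{9}
$$

where $a=\log(p/\tilde p)$ and $b=\log(q/\tilde q)$ up to constants. Both $a$ and $b$ are $C^2$, because the other terms are.

Let $\theta=g/g'$ and $\tilde\theta=\tilde g/\tilde g'$, which are positive and $C^1$. Below, $\theta,\theta'$ are evaluated at $S$, and $\tilde\theta,\tilde\theta'$ at $\tilde S$. Define two functions on $\mathcal X\times\mathcal Y$:

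$$
\omega=\tilde\theta/\theta,\qquad \eta=(\tilde\theta'-\theta')/\theta .
$$

Differentiating (9), and then $\log\omega$, gives

$$
d\tilde S=\omega\,\big(dS+\theta\,d(a+b)\big),\qquad d\log\omega=\eta\,dS+\tilde\theta'\,d(a+b).\tag{10}
$$

**Step 1: Removing the population factors.** Fix $x$, and complete $\tilde u$ to a chart $z$ near $x$. Subscripts $k,l$ denote derivatives in this chart. For $k\ne l$, the identity $\tilde S_{kl}=0$ and (10) give

$$
S_{kl}+\theta'S_la_k+\theta a_{kl}+(\eta S_l+\tilde\theta'a_l)(S_k+\theta a_k)=0 .
$$

For $X,Y\in\mathbb R^D$, write $S_X=\sum_kX_kS_k$ and $S_{XY}=\sum_{k,l}X_kY_lS_{kl}$, and similarly for $a$. Suppose $X$ and $Y$ have disjoint supports and $a_X=a_Y=a_{XY}=0$ at $x$. Multiplying by $X_kY_l$ and summing gives

$$
S_{XY}(x,y')+\eta(x,y')\,S_X(x,y')\,S_Y(x,y')=0\qquad\text{for all }y'\in\mathcal Y.\tag{11}
$$

**Step 2: The function $\eta$ vanishes.** By Condition 3.i, $H$ has rank at least $8$ at a dense set of points $(x,y)$. Fix one of them. Since $u$ is a submersion, the matrix with entries $\partial S_k/\partial v_j=\sum_i(\partial_ku_i)H_{ij}$ has the same rank as $H$. Choose eight indices $k$ whose gradients $\nabla_vS_k$ are independent, and split them into a set of three and a set of five.

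Choose $Y\ne0$, supported on the set of three, with $a_Y=S_Y(x,y)=0$. Then $G^Y:=\nabla_vS_Y\ne0$. Fix $j$ with $G^Y_j\ne0$.

Choose $X\ne0$, supported on the set of five, satisfying the four linear conditions

$$
a_X=a_{XY}=S_X(x,y)=\frac{\partial S_X}{\partial v_j}(x,y)=0 .
$$

Then $G^X:=\nabla_vS_X$ is nonzero and $G^X_j=0$. Fix $j'\ne j$ with $G^X_{j'}\ne0$.

Move $y'$ along a continuous local section of $v$ through $y$, so that $v(y')=v(y)+\Delta$. Both $S_X$ and $S_Y$ vanish at $\Delta=0$, and $\eta$ is continuous. Hence

$$
\eta\,S_XS_Y=\eta(x,y)\,\langle G^X,\Delta\rangle\langle G^Y,\Delta\rangle+o(|\Delta|^2).
$$

Take the mixed second difference of (11) over $\Delta\in\{0,\ \epsilon e_j,\ \epsilon e_{j'},\ \epsilon e_j+\epsilon e_{j'}\}$. The term $S_{XY}$ contributes zero, because it is a sum of functions of single protein concepts. What remains is

$$
0=\eta(x,y)\,G^X_{j'}G^Y_j\,\epsilon^2+o(\epsilon^2).
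$$

So $\eta(x,y)=0$. By density and continuity,

$$
\tilde\theta'(\tilde S)=\theta'(S)\quad\text{on }\mathcal X\times\mathcal Y.\tag{12}
$$

**Step 3: Population factors vary only where the link is exponential.** Consider a point $(x,y)$ at which $d_xS$ and $da$ are independent. By (10), the map $x'\mapsto(S,\tilde S)(x',y)$ has rank two there. Its image therefore contains an open rectangle around its value at $x$. By (12), $\theta'(s)=\tilde\theta'(\tilde s)$ throughout this rectangle, so $\theta'$ is constant on an interval around $S(x,y)$.

If this constant were $1/c\ne0$, then $g'/g=c/(s-s_0)$ on that interval, contrary to Condition 3.ii. So $\theta'=0$ on the interval.

Points of this kind are dense in $\{da\ne0\}\times\mathcal Y$. Otherwise $d_xS\in\mathbb R\,da(x)$ on some open product set, and differentiating in $v$ would give $\operatorname{rank}H\le1$ there. By continuity, $\theta'(S(x,y))=0$ whenever $da(x)\ne0$. Identity (12) is symmetric in the two modalities, so the same argument gives $\theta'(S(x,y))=0$ whenever $db(y)\ne0$.

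**Step 4: Conclusion.** Steps 2 and 3 give $\eta=0$ and $\tilde\theta'\,d(a+b)=0$. By (10), $\omega$ is a positive constant. The difference $R=\tilde S-\omega S$ satisfies

$$
d_xR=\omega\,\theta(S)\,da .
$$

If $da(x)\ne0$, then $\theta'(S(x,\cdot))\equiv0$, so $\theta(S(x,\cdot))$ is constant on the connected manifold $\mathcal Y$. Thus $d_xR$ never depends on $y$. Hence $R(x,y)-R(x,y_0)$ does not depend on $x$, which proves (3).

Finally, suppose that $g$ is of the form $\kappa e^{cs}$ on no interval. Then $\theta'$ vanishes on no interval, and Step 3 forces $da=db=0$. So $R$ is constant by (10), and $\tilde g(\tilde S)/g(S)$ is constant by (9). The densities $\tilde p,\tilde q$ are proportional to $p,q$, and hence equal to them. ∎

**The claims in Remark 3.** Setting all $u_i=s$ and $v_j=t$ gives $H=\psi(s,t)M$. So $\operatorname{rank}M\ge8$ implies Condition 3.i.

For the second criterion, arrange the eight nonzero entries on the diagonal of an $8\times8$ submatrix. Choose the corresponding $v_j$ so that the functions $\psi(\cdot,v_j)$ are independent. As $u_i$ varies, row $i$ of this submatrix of $H$ spans a space containing $e_i$. By multilinearity, its determinant is not identically zero.

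For an analytic link $\mathbb R\to(0,1)$ with $g'>0$, the function $\theta$ is positive and analytic on $\mathbb R$. A power-law or exponential piece would make $\theta$ affine on an interval, hence affine on $\mathbb R$, and hence constant. Then $g$ would be unbounded, which is impossible.

## A3 Limitations

We do not classify abelian $\phi$ at $\delta=1$; Case (b) shows only that identifiability can fail there. Theorem 1 concerns small supports, and for non-exponential links it assumes $\alpha=0$. We do not claim that the constant eight is optimal, although Case (c) shows that two is not enough. All results concern scalar concepts and the exact population distribution. Vector-valued concept tokens and finite-sample estimation remain open.
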